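# THE DEGREES OF FREEDOM OF ORDER RESTRICTED LOG-LINEAR MODELS UNDER ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

Order restrictions confine the parameter of a log-linear model to a convex cone. Dykstra (1985) proposed an iterative procedure for fitting such models and left aside the problem of inference. For a subspace, the dimension governs the accuracy of the fit and the size of the likelihood ratio. For a cone it can be far too large.

Here we give a combinatorial replacement for the dimension, valid for every convex cone on a finite table which properly contains the constants. In the worst case over patterns of structural zeros, or over covariate distributions in a logit model, it determines the minimax Hellinger risk up to logarithmic factors, and maximum likelihood always attains that risk. It also gives finite-sample tests and a rule for choosing among models. For nonnegative two-factor interactions among $d$ factors with $k$ levels, the worst-case threshold for consistency is $k^{d-2/3}$ observations, exactly for logit models and up to logarithms for multinomial ones. The exponent comes from incidences between points and lines.

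*Key words and phrases.* $I$-projections, convex cones, log-linear models, likelihood ratio, minimax risk, total positivity, Szemerédi–Trotter theorem.

## 1. Introduction.

Let $\mathscr X$ be a set of $m$ cells. Let $\mathscr M$ be a convex cone of real functions on $\mathscr X$ which contains the constants and some nonconstant function. We consider two sampling schemes.

In the *multinomial scheme* we are given a nonempty set $A\subset\mathscr X$, the other cells being structural zeros, and

$$q_f(x)=1_A(x)\,e^{f(x)}\Big/\sum_{x'\in A}e^{f(x')}. \tag{1.1}$$

In the *logit scheme* we are given a distribution $\nu$ on $\mathscr X$, and

$$q_f(x,y)=\nu(x)\,e^{yf(x)}/(1+e^{f(x)}),\qquad y\in\{0,1\}. \tag{1.2}$$

We call $A$, or $\nu$, the *design*. The model $\mathscr P$ is the closure of $\{q_f;\ f\in\mathscr M\}$. We observe independent $Z_1,\dots,Z_n$ with distribution $p$, where $n\ge2$. We write $s$ for the empirical distribution and $\hat p$ for any maximum likelihood estimate (MLE) in $\mathscr P$. Put

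$$I(q\|p)=\sum q\ln\frac qp,\qquad H^2(p,q)=\sum(\sqrt p-\sqrt q)^2,\qquad T(q)=\sum_{i=1}^n\ln\frac{q(Z_i)}{p(Z_i)}.$$

Throughout, $L=\lceil\ln(mn)\rceil$, and $c$ and $C$ denote positive absolute constants which may change from line to line.

The multinomial MLE is the $I$-projection of the uniform distribution on $A$ onto the distributions in $s-\mathscr M^*$, where $\mathscr M^*$ is the polar cone (Dykstra and Lemke, 1988). This duality motivated the procedure of Dykstra (1985), who remarked that the real aim is to identify structure and compare models. For that purpose one must know how much likelihood a cone can gain by chance, and how many observations it needs.

The classical chi-bar-square theory answers the first question for a fixed table as $n\to\infty$ (Robertson, Wright and Dykstra, 1988). Sharp finite-sample results are known for particular cones. Han, Wang, Chatterjee and Samworth (2019) treat isotonic regression, using antichains for their lower bounds. Hütter, Mao, Rigollet and Robeva (2020) treat totally positive two-way tables which are complete and well sampled. Lauritzen, Uhler and Zwiernik (2021) study existence of the totally positive MLE. In large models the MLE can have the wrong rate (Birgé and Massart, 1993). At a particular design this happens even for least squares over the cone of convex functions (Kur, Gao, Guntuboyina and Sen, 2024).

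We show that there is a single answer for all cones when the design is arbitrary. Theorem 2.1 gives a formula for the worst-design minimax risk at every sample size, and shows that the MLE attains it, within a factor $CL^3$. No entropy or smoothness condition is imposed on the cone. Theorem 2.2 gives an explicit critical value for the likelihood ratio test against the cone. In Section 3 we apply these results to interactions of known sign, where the effective number of parameters is a fractional power of the number of levels.

Much of the machinery is borrowed. Shattering is a standard means of bounding worst-design risks; see Rakhlin, Sridharan and Tsybakov (2017). Integration over level sets, which leads to bounds of cube-root type, is used by Giné and Koltchinskii (2006) and Baraud and Birgé (2016). Our treatment of likelihood ratios follows the pattern of Wong and Shen (1995). The additional point in Section 2 is that the shattering numbers of a cone are subadditive, which forces the upper and lower bounds to agree.

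A class $\mathscr F$ is said to *$\gamma$-shatter* a set $S$, with witness $r:S\to\mathbb R$, if for every $B\subset S$ some $f\in\mathscr F$ has $f\ge r+\gamma$ on $B$ and $f\le r-\gamma$ on $S\setminus B$. We shall need the following result.

**THEOREM 1.1** (Alon, Ben-David, Cesa-Bianchi and Haussler, 1997). *Let $\mathscr F$ be a class of functions from $\mathscr X$ to $[0,1]$, and let $0<\varepsilon<1$ and $v\ge1$. If $\mathscr F$ does not $\varepsilon/4$-shatter any set of more than $v$ points, then it has an $\varepsilon$-net in the supremum norm with at most $\exp(Cv\ln^2(2m/\varepsilon))$ elements.*

We also use two standard facts about a class of sets of Vapnik–Chervonenkis (VC) dimension at most $v$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). On $m$ points it has at most $(m+1)^v$ members. Also, $E\sup_B|s(B)-p(B)|\le C(v/n)^{1/2}$, the supremum being over the class.

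## 2. The degrees of freedom.

For a positive integer $j$, call $S\subset\mathscr X$ *$j$-free* if there is a labelling $\ell:S\to\{1,\dots,j\}$ such that every function $h$ on $S$ with $\ell-1\le h\le\ell$ is the restriction of a member of $\mathscr M$. Let $D_j$ be the largest size of a $j$-free set. The *degrees of freedom* of $\mathscr M$ at sample size $n$ are

$$\mathrm{df}_n=\max_{j\ge1}\ \min\{D_j,\ n/j^2\}. \tag{2.1}$$

Since $\mathscr M$ is a cone containing the constants, $S$ is 1-free exactly when every function on $S$ extends to a member of $\mathscr M$. We then call $S$ *free*, and we write $V=D_1$. Thus $V$ is the largest number of cells on which the order restriction says nothing.

If $\mathscr M$ is a subspace, every $D_j$ equals its dimension. If $\mathscr M$ consists of the functions which are isotonic for a partial order, the admissible labellings are the strictly increasing ones. In that case $D_j$ is the largest size of a union of $j$ antichains, the number studied by Greene and Kleitman (1976).

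For either sampling scheme, define

$$R_n=\sup_{\text{designs}}\ \inf_{\tilde p}\ \sup_{p\in\mathscr P}EH^2(\tilde p,p),\qquad \hat R_n=\sup_{\text{designs}}\ \sup_{p\in\mathscr P}EH^2(\hat p,p).$$

Here $\tilde p$ ranges over all estimators, which may depend on the design.

**THEOREM 2.1.** *For every convex cone $\mathscr M$ properly containing the constants, every $n\ge2$, and either sampling scheme,*

$$c\,\frac{\mathrm{df}_n}{n}\le R_n\le\hat R_n\le CL^3\,\frac{\mathrm{df}_n}{n}. \tag{2.2}$$

*In the multinomial scheme the same two bounds hold for the suprema, over designs and $p\in\mathscr P$, of $EI(\hat p\|p)$ and of $ET(\hat p)/n$. Moreover,*

$$\min\{V,n\}\le \mathrm{df}_n\le V^{2/3}n^{1/3}. \tag{2.3}$$

The proof uses two lemmas. Let $\bar f$ denote $f$ truncated to $[-L,L]$, and let $\mathscr C$ be the class of sets $\{f>0\}$ with $f\in\mathscr M$. Note that $\mathscr C$ contains every upper level set of every member of $\mathscr M$.

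**LEMMA 2.1.**

(a) *The sequence $D_j$ is nondecreasing, and $D_{i+j}\le D_i+D_j$.*

(b) *For $1\le j\le2n$, the class $\{\bar f;\ f\in\mathscr M\}$ has a $1/j$-net in the supremum norm with at most $\exp(CL^3D_j)$ elements.*

(c) *The VC dimension of $\mathscr C$ is at most $V$.*

**PROOF.** Monotonicity is clear. If $S$ is $(i+j)$-free with labelling $\ell$, then $\{\ell\le i\}$ is $i$-free. The set $\{\ell>i\}$ is $j$-free with labelling $\ell-i$, since constants may be subtracted. This proves (a).

Suppose next that $\mathscr M$ $\gamma$-shatters $S$ with witness $r$, by means of functions $f_B$. We claim that

$$\text{every $h$ on $S$ with $|h-r|\le\gamma$ extends to a member of }\mathscr M. \tag{2.4}$$

This property of convex classes is well known (see Rudelson and Vershynin, 2006). Given $a\in\mathbb R^S$, take $B=\{a>0\}$. Then

$$\sum_S af_B\ge\sum_S ar+\gamma\sum_S|a|\ge\sum_S ah.$$

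Hence $h$ cannot be strictly separated from the convex hull of the restrictions of the $f_B$, and (2.4) follows.

Now suppose the truncated class $\gamma$-shatters $S$, with $\gamma=1/(4j)$. Its witness satisfies $|r|\le L-\gamma$, so the untruncated functions satisfy the same inequalities and (2.4) applies. Add $L$ and divide by $\gamma$. The restriction of $\mathscr M$ to $S$ then contains a cube of side 2 lying in $[0,8Lj]^S$. Each side of this cube contains a unit interval with integer endpoints. Thus $S$ is $8Lj$-free, and $|S|\le8LD_j$ by (a). Theorem 1.1, applied after rescaling with $\varepsilon=1/(2Lj)$, gives (b).

Finally, suppose $\mathscr C$ shatters $S$. After subtracting small constants from the functions involved and rescaling them, we see that $\mathscr M$ 1-shatters $S$ with witness 0. By (2.4), $S$ is free. ∎

**LEMMA 2.2.** *There is an absolute constant $C_0$ with the following property. Fix a design, any distribution $p$ (not necessarily in $\mathscr P$), and $z>0$. With probability at least $1-2e^{-z}$,*

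$$T(q)\le-\tfrac n4H^2(p,q)+C_0(L^3\,\mathrm{df}_n+z)\qquad\text{for all }q\in\mathscr P. \tag{2.5}$$

**PROOF.** Note that $1\le\mathrm{df}_n\le n$. Since $E\prod_i p(Z_i)^{-1}\le(2m)^n$, Markov's inequality gives $\sup_qT(q)\le nL+z$ with probability at least $1-e^{-z}$. As $H^2\le2$, this settles the case $\mathrm{df}_n=n$.

Otherwise let $j$ be the least positive integer with $n/j^2\le\mathrm{df}_n$, so that $2\le j\le n$. By (2.1), $D_{j-1}\le\mathrm{df}_n$. Lemma 2.1(a) then gives

$$D_{2^tj}\le2^{t+1}\mathrm{df}_n,\qquad t=0,1,\dots.$$

Put $\varepsilon=1/j$, and let $t^*$ be the least $t\ge0$ with $2^tj\ge n$. For $0\le t\le t^*$, Lemma 2.1(b) provides a $2^{-t}\varepsilon$-net with at most $\exp(2^tK)$ elements, where $K=CL^3\mathrm{df}_n$. We may assume $K\ge\mathrm{df}_n\ge n\varepsilon^2$.

By continuity it is enough to consider $q=q_f$ with $f\in\mathscr M$. In the multinomial scheme, normalize $f$ so that $q=e^f$ on $A$, and define $\Psi(g)=1_Ae^g$ for any function $g$. In the logit scheme define $\Psi(g)=(1+1/n)q_g$. Since $e^{-L}\le1/(mn)$, in both cases $\tilde q=\Psi(\bar f)$ satisfies

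$$q\le\tilde q,\qquad \sum\tilde q\le1+1/n. \tag{2.6}$$

The measures $\Psi(g)$ have a common support, on which $|\ln(\Psi(g)/\Psi(g'))|\le\|g-g'\|_\infty$. Off that support we take such logarithms to be zero. If an observation falls off it, then $T(q)=-\infty$ and there is nothing to prove.

Let $g_t$ be a point of the $t$th net nearest to $\bar f$. Put $u=\ln(\tilde q/\Psi(g_0))$, so that $|u|\le\varepsilon$. Then

$$T(q)\le T(\Psi(g_0))+n\sum pu+n\sum(s-p)u. \tag{2.7}$$

Up to a remainder bounded by $1/n$, the function $u$ is the sum of the links $\ln(\Psi(g_t)/\Psi(g_{t-1}))$, $1\le t\le t^*$. The $t$th link is bounded by $3\cdot2^{-t}\varepsilon$ and is one of at most $\exp(2^{t+1}K)$ functions. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-z}$ we have, for all $f$,

$$n\sum(s-p)u\le2+\sum_{t\ge1}3\cdot2^{-t}\varepsilon\,[2n(2^{t+1}K+t+z)]^{1/2}\le C(K+z). \tag{2.8}$$

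It is subadditivity which makes this series converge.

Let $\rho=\sum(p\,\Psi(g_0))^{1/2}$. For each fixed $g_0$ we have $E\exp(T(\Psi(g_0))/2)=\rho^n\le e^{n(\rho-1)}$. Hence, with probability at least $1-e^{-z}$, for all $g_0$ in the net,

$$T(\Psi(g_0))\le2n(\rho-1)+2K+2z. \tag{2.9}$$

Write $\tilde H=H(p,\tilde q)$. We have $\Psi(g_0)=\tilde qe^{-u}$ and $2e^{-u/2}\le2-u+u^2/2$. Using (2.6) and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}2\rho+\sum pu&\le2\sum\sqrt{p\tilde q}+\sum(p-\sqrt{p\tilde q})\,u+\varepsilon^2\\&\le2+1/n-\tilde H^2+\varepsilon\tilde H+\varepsilon^2\\&\le2+1/n-\tfrac12\tilde H^2+\tfrac32\varepsilon^2.\end{aligned}$$

Also $H^2(q,\tilde q)\le1/n$ by (2.6), so that $H^2(p,q)\le2\tilde H^2+2/n$. Substituting these bounds, (2.8) and (2.9) into (2.7) gives (2.5). ∎

**PROOF OF THEOREM 2.1.** Taking $j=1$ in (2.1) gives the first inequality of (2.3). The second follows from $D_j\le jV$ and $\min\{a,b\}\le a^{2/3}b^{1/3}$.

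If $p\in\mathscr P$, then $T(\hat p)\ge0$. Integrating the tail bound (2.5) therefore gives

$$ET(\hat p)+\tfrac n4EH^2(\hat p,p)\le CL^3\mathrm{df}_n.$$

In the multinomial scheme, the distribution proportional to $\hat p^{1-t}p^t$ lies in $\mathscr P$ for $0<t<1$, by convexity of $\mathscr M$ and passage to the limit. Its likelihood does not exceed that of $\hat p$, so $-t^{-1}\ln\sum\hat p^{1-t}p^t\le T(\hat p)/n$. Letting $t\to0$, and using the standard inequality $H^2\le I$, we find

$$H^2(\hat p,p)\le I(\hat p\|p)\le T(\hat p)/n. \tag{2.10}$$

It remains to prove the lower bound for $R_n$.

Two cells at which some member of $\mathscr M$ takes different values form a 2-free set, so $D_2\ge2$. The term $j=1$ in (2.1) is at most four times the term $j=2$. It is thus enough to fix $j\ge2$ and prove $R_n\ge c\delta^2$, where

$$D=D_j\ge2,\qquad \delta=\tfrac1{20}\min\{1/j,\ (D/n)^{1/2}\}.$$

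Take a $j$-free set $S$ of size $D$ with labelling $\ell$, and put $f_0=(\ell-\frac12)/j$. Then $0\le f_0\le1$, and every function on $S$ within $1/(2j)$ of $f_0$ extends to a member of $\mathscr M$.

In the multinomial scheme take $A=S$ and $p_0=q_{f_0}$, so that $1/(eD)\le p_0\le e/D$. Form $N=\lfloor D/2\rfloor$ disjoint pairs of cells. For $\omega\in\{-1,1\}^N$, obtain $p_\omega$ from $p_0$ by adding $\omega_i\delta/D$ at one cell of the $i$th pair and subtracting it at the other. Then $|\ln(p_\omega/p_0)|\le2e\delta\le1/(2j)$, so $p_\omega\in\mathscr P$. In the logit scheme take $\nu$ uniform on $S$, $N=D$, and $p_\omega=q_{f_0+\delta\omega}$.

In both cases, if $\omega$ and $\omega'$ differ in one coordinate, direct calculation gives

$$c\delta^2/D\le H^2(p_\omega,p_{\omega'})\le4e\delta^2/D\le1/(25n).$$

The laws of the two samples are therefore within total variation distance $1/5$.

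We finish with Assouad's argument. Given $\tilde p$, guess $\omega_i$ by choosing the sign for which $\sqrt{p_\omega}$ is closer to $\sqrt{\tilde p}$ on the two sample points affected by $\omega_i$. For uniformly distributed $\omega$, each guess is wrong with probability at least $2/5$. Each wrong guess contributes at least $c\delta^2/(4D)$ to $H^2(\tilde p,p_\omega)$. Since $N\ge D/3$, the result follows. ∎

By (2.3), the squared Hellinger risk of the MLE is at most $CL^3(V/n)^{2/3}$ for every cone and every design. For logit models the threshold of consistency involves no logarithm at all.

**COROLLARY 2.1.** *In the logit scheme, along any sequence of tables, cones and sample sizes, the conditions $R_n\to0$, $\hat R_n\to0$ and $V/n\to0$ are equivalent.*

**PROOF.** By Theorem 2.1 we need only show that $\hat R_n\le C\tau^{1/2}\ln(1/\tau)$ when $\tau=V/n\le1/2$. For $q\in\mathscr P$ put $q^\tau(x,y)=\nu(x)\max\{q(y|x),\tau\}$. By Lemma 2.1(c), the sets $\{(x,y);\ q_f(y|x)>t\}$ form a class of VC dimension at most $2V$. Since

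$$\ln(q^\tau/\nu)=\ln\tau+\int_\tau^1 1\{q(y|x)>t\}\,\frac{dt}t,$$

we have $E\sup_q|\sum(s-p)\ln(q^\tau/\nu)|\le C\tau^{1/2}\ln(1/\tau)$.

Now $\sum s\ln(\hat p^\tau/\nu)\ge\sum s\ln(p/\nu)$. Taking expectations gives $E\sum p\ln(p/\hat p^\tau)\le C\tau^{1/2}\ln(1/\tau)$. The measure $\hat p^\tau$ dominates $\hat p$ and has mass at most $1+2\tau$. Hence $H^2(p,\hat p^\tau)\le\sum p\ln(p/\hat p^\tau)+2\tau$ and $H^2(\hat p,\hat p^\tau)\le2\tau$, which completes the proof. ∎

The degrees of freedom also serve as a penalty for choosing among competing cones, in the manner of Barron, Birgé and Massart (1999).

**COROLLARY 2.2.** *Let $\mathscr M_1,\dots,\mathscr M_t$ have models $\mathscr P_i$ and MLEs $\hat p_i$ under a common design. Put $b_i=C_0(L^3\mathrm{df}_n(\mathscr M_i)+\ln(2tn))$. Let $J$ maximize the log likelihood of $\hat p_i$ minus $2b_i$. If $p\in\mathscr P_i$, then with probability at least $1-1/n$,*

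$$\tfrac n4H^2(p,\hat p_J)+b_J\le2b_i.$$

*On this event the rule rejects every model whose penalty exceeds twice that of $\mathscr P_i$, and every model at squared Hellinger distance more than $8b_i/n$ from $p$.*

**PROOF.** Apply Lemma 2.2 to each cone with $z=\ln(2tn)$. On the resulting event,

$$-2b_i\le T(\hat p_i)-2b_i\le T(\hat p_J)-2b_J\le-\tfrac n4H^2(p,\hat p_J)-b_J.\qquad∎$$

The usual null hypothesis of order restricted inference is the subspace $\mathscr L=\mathscr M\cap(-\mathscr M)$. Under this hypothesis the likelihood ratio is governed by $V$ alone.

**THEOREM 2.2.** *In either scheme and for any design, let $p=q_{f_0}$ with $f_0\in\mathscr L$. For $0<\alpha<1$, with probability at least $1-\alpha$,*

$$T(\hat p)\le4+2\,[V\ln(m+1)+\ln(6/\alpha)]\,\ln[n\ln(3mn^2/\alpha)]. \tag{2.11}$$

*Hence the right side is a critical value of level $\alpha$ for the log likelihood ratio of $\mathscr M$ to $\mathscr L$.*

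**PROOF.** For $f\in\mathscr M$, the function $g=f-f_0$ also belongs to $\mathscr M$. In the multinomial scheme, add a constant to $g$ so that $\sum pe^g=1$, and put

$$\phi_x(t)=n[s(x)t-p(x)(e^t-1)].$$

In the logit scheme write $Z_i=(X_i,Y_i)$ and $\pi_x=p(1|x)$, and put

$$\phi_x(t)=\sum_{i:\,X_i=x}[Y_it-\ln(1-\pi_x+\pi_xe^t)].$$

Let $\phi_B=\sum_{x\in B}\phi_x$. In both schemes,

$$T(q_f)=\sum_x\phi_x(g(x))=\int_0^\infty\phi'_{\{g>t\}}(t)\,dt-\int_0^\infty\phi'_{\{g\le-t\}}(-t)\,dt. \tag{2.12}$$

For fixed $B$ we have $\phi_B(t)=tW-\psi(t)$, where $W$ is a count and $\psi$ is at least its cumulant generating function. (In the logit scheme we condition on the $X_i$.) The two Chernoff bounds give $P(\sup_t\phi_B(t)>\lambda)\le2e^{-\lambda}$.

Take $\lambda=V\ln(m+1)+\ln(6/\alpha)$. By Lemma 2.1(c), with probability at least $1-2\alpha/3$ we have $\sup_t\phi_B(t)\le\lambda$ for all members of $\mathscr C$ and their complements. Since $\phi_B$ is concave and vanishes at zero, this implies $t\phi_B'(t)\le\lambda$ for every real $t$.

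Put $\eta=\alpha/(3mn)$. With probability at least $1-\alpha/3$, every observation has $p(Z_i)\ge\eta$ in the multinomial scheme, or $p(Y_i|X_i)\ge\eta$ in the logit scheme. On this event the formulas for $\phi_x$ show that, for $t>0$, both $\phi_B'(t)$ and $-\phi_B'(-t)$ are at most $\min\{n,\,ne^{-t}/\eta\}$. Thus (2.12) is at most

$$2\int_0^\infty\min\{n,\ \lambda/t,\ ne^{-t}/\eta\}\,dt.$$

Splitting the integral at $1/n$ and $\ln(n/\eta)$ gives (2.11).

The log likelihood ratio is at most $T(\hat p)$. The rejection probability is continuous in $p$, so the level is maintained on the closure of the null model. ∎

The factor $V$ is needed here. If the design is supported on a largest free set, the model is saturated. Then $2T(\hat p)$ is asymptotically chi-square with $V-1$ degrees of freedom in the multinomial scheme, and with $V$ in the logit scheme.

## 3. An example.

Let $\mathscr X=\{0,\dots,k-1\}^d$ with $k,d\ge2$, and let $\Delta_a$ denote the forward difference in the $a$th coordinate. For a nonempty set $G$ of pairs of distinct coordinates, let

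$$\mathscr M_G=\{f;\ \Delta_a\Delta_bf\ge0\ \text{ for all }\{a,b\}\in G\}.$$

In a complete multinomial table this says that the corresponding local odds ratios are at least one. When $G$ contains all pairs it is multivariate total positivity of order two. In a logit model it says that the paired factors reinforce each other.

The cone $\mathscr M_G$ has dimension $k^d$. For $d=2$ its subspace $\mathscr L$ consists of the additive functions and has dimension $2k-1$. The effective number of parameters is neither of these.

**THEOREM 3.1.** *For every nonempty $G$ and every $j\ge1$,*

$$d^{-2}k^{d-2/3}\le V\le D_j\le Cj^{1/3}k^{d-2/3}. \tag{3.1}$$

*Consequently, in either scheme,*

$$c\,d^{-2}\min\{1,\ k^{d-2/3}/n\}\le R_n\le\hat R_n\le CL^3(k^{d-2/3}/n)^{6/7}. \tag{3.2}$$

*For fixed $d$, the logit model can be estimated consistently, uniformly over designs, if and only if $n/k^{d-2/3}\to\infty$. In that case the MLE does so.*

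We use the Szemerédi–Trotter theorem in the following form (Székely, 1997). If any two of $N$ simple plane arcs have at most one point in common, then they have at most $C((NP)^{2/3}+N+P)$ incidences with any $P$ points.

Viewing the rows of such a table as curves which cross at most once is familiar in computational geometry (Kaplan, Mozes, Nussbaum and Sharir, 2012). For $d=2$, the set in our lower bound is the usual grid configuration of points and lines (Elekes, 2002). What has to be shown is that it is free, and that the construction works for all pairs of coordinates at once.

**PROOF.** For the upper bound, fix a pair in $G$ and consider the $k^{d-2}$ sections in which only those two coordinates vary. A $j$-free set meets each section in a set which is $j$-free for the two-dimensional cone. We may therefore assume $d=2$.

Let $S$ be $j$-free with labelling $\ell$. Choose $f\in\mathscr M_G$ equal to $\ell-x_1x_2/k^2$ on $S$, and put $g=f+x_1x_2/k^2$. Then $g=\ell$ on $S$, and $\Delta_1\Delta_2g>0$ everywhere.

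For each $x_2$ and each $t\in\{1,\dots,j\}$, draw the graph of the piecewise linear interpolation of $x_1\mapsto g(x_1,x_2)+t$. Two of these $kj$ arcs with the same $x_2$ are disjoint. Two with different $x_2$ meet at most once, because their difference is strictly monotone.

Take as points the $2kj$ elements of $\{0,\dots,k-1\}\times\{1,\dots,2j\}$. Each $x\in S$ and each $t$ give an incidence at $(x_1,\ell(x)+t)$, and these incidences are distinct. Hence

$$j|S|\le C\big((kj)^{4/3}+kj\big),$$

which gives the upper bound in (3.1).

For the lower bound we may assume that $G$ contains all pairs. Let $w=\lceil k^{2/3}\rceil$, and write $x_a=wu_a+v_a$ with integers $u_a$ and $0\le v_a<w$. Then $0\le u_a\le k^{1/3}$. The integer valued function $\sum_{a<b}u_au_b+\sum_av_a$ takes at most $d^2k^{2/3}$ values. Let $\mu$ be its most frequent value, and put

$$g=\sum_{a<b}u_au_b+\sum_av_a-\mu,\qquad S=\{g=0\}.$$

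Then $|S|\ge d^{-2}k^{d-2/3}$.

Call a step from $x_a$ to $x_a+1$ a *carry* if it changes $u_a$. If the steps in coordinates $a$ and $b$ are both carries, then $\Delta_a\Delta_bg=1$. Otherwise $\Delta_a\Delta_bg=0$. We now make all these differences positive without changing the zero set.

Let $K$ be the largest value of $|\Delta_ag|$ over all cells and coordinates, and put

$$\psi=\sum_a(x_a+Ku_a).$$

At a step which is not a carry, $\Delta_ag=\Delta_a\psi=1$. At a carry, $\Delta_a\psi=1+K$. Since $\psi$ is additive, wherever $\Delta_a\Delta_bg=0$ we have

$$\Delta_a\Delta_b(g\psi)=\Delta_ag\,\Delta_b\psi+\Delta_bg\,\Delta_a\psi.$$

This equals 2 if neither step is a carry. If only the step in $b$ is a carry, it equals $1+K+\Delta_bg\ge1$, and similarly with $a$ and $b$ exchanged. Thus, for small $\tau>0$, the function $h=g(1+\tau\psi)$ satisfies

$$\Delta_a\Delta_bh>0\ \text{ everywhere, for all }a\ne b,\qquad \{h=0\}=S. \tag{3.3}$$

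For any function $\theta$ on $\mathscr X$, the function $\theta+th$ agrees with $\theta$ on $S$ and belongs to $\mathscr M_G$ for large $t$. Hence $S$ is free, and (3.1) is proved.

Since $\min\{a,b\}\le a^{6/7}b^{1/7}$, it follows from (3.1) that $\mathrm{df}_n\le C(k^{d-2/3})^{6/7}n^{1/7}$. Theorem 2.1 and Corollary 2.1 give the remaining assertions. ∎

The same exponent appears in a classical testing problem with no structural zeros. For a multinomial sample from a $k\times k\times2$ table, let $\Lambda$ be the log likelihood ratio for testing that all local three-factor interactions vanish, against the alternative that they are nonnegative. Let $\kappa$ be the smallest number such that $P(\Lambda>\kappa)\le\alpha$ for every strictly positive null table.

**COROLLARY 3.1.** *Fix $0<\alpha<1$ and $\beta\ge2$. For all sufficiently large $k$ and all $n$ with $k^2\le n\le k^\beta$,*

$$c\,k^{4/3}\le\kappa\le C\beta\,k^{4/3}\ln^2k.$$

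**PROOF.** The $k\times k$ margin is unrestricted under both hypotheses. Thus $\Lambda$ is the log likelihood ratio of $\mathscr M_G$ to $\mathscr L$ in the logit scheme with $d=2$. Theorems 2.2 and 3.1 give the upper bound.

By continuity, $P(\Lambda>\kappa)\le\alpha$ also holds when $\nu$ is uniform on the free set $S$ of (3.3) and all responses are fair coin tosses. We have $\Lambda=T(\hat p)-T(\hat p_0)$, where $\hat p_0$ is the null MLE. Theorem 2.2, applied to the subspace $\mathscr L$ at level $1/k$, gives $T(\hat p_0)\le C\beta k\ln^2k$ with probability tending to one.

Since $S$ is free, $\hat p$ fits each of its cells separately. Suppose a cell has $N\ge1$ observations, and let $W$ be its number of successes minus its number of failures. By Pinsker's inequality the cell contributes at least $W^2/(2N)$ to $T(\hat p)$. Since $EW^2=N$ and $EW^4\le3N^2$, the Paley–Zygmund inequality shows that this is at least $1/4$ with probability at least $1/12$. Given the cell totals, these events are independent.

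As $n\ge|S|$, at least half the cells of $S$ are occupied with probability tending to one. Hence $T(\hat p)\ge|S|/200\ge k^{4/3}/800$ with probability tending to one, and the lower bound follows. ∎

Finally, we consider estimating a complete table whose highest interaction has a known sign. If that interaction is zero, the model has at most $dk^{d-1}$ parameters. The next result shows that knowing only its sign gives a polynomial saving over the saturated model, but a strictly smaller one.

**THEOREM 3.2.** *Let $d\ge3$, $\mathscr N_d=\{f;\ \Delta_1\cdots\Delta_df\ge0\}$ and $\gamma_d=2^{3-d}/3$. For the multinomial model of $\mathscr N_d$ on the complete table $A=\mathscr X$,*

$$\inf_{\tilde p}\sup_{p\in\mathscr P}EH^2(\tilde p,p)\ge c\min\{1,\ k^{d-2/3}/n\},$$

$$\sup_{p\in\mathscr P}EI(\hat p\|p)\le CL^3(k^{d-\gamma_d}/n)^{2/3}.$$

**PROOF.** Take $h$ and $S$ from (3.3) in two dimensions, and put

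$$F(x)=h(x_1,x_2)\,x_3\cdots x_d-k^d|h(x_1,x_2)|.$$

Since $d\ge3$, we have $\Delta_1\cdots\Delta_dF>0$. Also $F$ vanishes on $S\times\{0,\dots,k-1\}^{d-2}$ and is negative elsewhere.

For any $\theta$, the function $\theta+tF$ lies in $\mathscr N_d$ for large $t$. As $t\to\infty$, $q_{\theta+tF}$ tends to the distribution proportional to $e^\theta$ on the zero set of $F$. Thus $\mathscr P$ contains every distribution on a set of at least $k^{d-2/3}/4$ cells. The lower bound argument of Theorem 2.1, with $j=1$ and $p_0$ uniform on this set, proves the first assertion.

For the second we use the counting argument of Erdős (1964). Let $\rho_d=V(\mathscr N_d)/k^d$. A set is free for $\mathscr N_d$ if and only if some $g$ with $\Delta_1\cdots\Delta_dg>0$ vanishes on it. Sufficiency follows as after (3.3). For necessity, extend $-x_1\cdots x_d$ from the set to a member of $\mathscr N_d$, and add $x_1\cdots x_d$.

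Let $U$ be a largest free set, with such a function $g$, and let $U_z$ be its section at $x_d=z$. For $z<z'$, the function $g(\cdot,z')-g(\cdot,z)$ shows that $U_z\cap U_{z'}$ is free for $\mathscr N_{d-1}$. By the Cauchy–Schwarz inequality,

$$|U|^2/k^{d-1}\le\sum_{z,z'}|U_z\cap U_{z'}|\le|U|+k^{d+1}\rho_{d-1}.$$

Hence $\rho_d\le1/k+\rho_{d-1}^{1/2}$. Since $\rho_2\le Ck^{-2/3}$ by Theorem 3.1, induction gives $\rho_d\le Ck^{-\gamma_d}$. Theorem 2.1 completes the proof. ∎

Two exponents remain undetermined. Theorem 2.1 shows that the MLE has the optimal worst-design rate for $\mathscr M_G$, up to logarithms, at every $n$, but we do not know whether the power $6/7$ in (3.2) is sharp. For a complete $k\times k\times k$ table with nonnegative three-factor interaction, Theorem 3.2 places the necessary sample size between $k^{7/3}$ and $k^{8/3}$, up to logarithms, and we have not closed this gap.
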